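# Learning from Malicious Membership Queries with Few Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact learning when equivalence queries are answered correctly but an adversary may answer membership queries wrongly on $\ell$ points. Angluin, Kriķis, Sloan and Turán showed that in this model an $m$-term monotone DNF formula over $n$ variables is learnable in polynomial time with $O(m+n\ell)$ equivalence queries. We improve the dependence on $n$ and $\ell$ exponentially. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that asks $O((m\log(mn(\ell+1)))^{1+\varepsilon})$ equivalence queries, all on monotone DNF formulas. For $\max(n,64m^3)\le\ell\le 2^n$ this is optimal except for the $\varepsilon$. The result extends to monotone DNF formulas with finite exceptions.

The same authors gave a general transformation that makes a learner tolerate lies whenever the class is polynomially closed under finite exceptions. Under the same hypotheses, we give a transformation whose bound on equivalence queries does not depend on the lies. It uses polynomially many membership queries and polynomial space. Assuming local pseudorandom generators, no such transformation runs in polynomial time, even for finite automata.

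**Keywords:** Concept learning, queries, errors, mistake bounds

## 1. Introduction

The two queries of exact learning do not have the same price. A membership query asks for the label of one example. An equivalence query asks for a flaw in an entire hypothesis, and in on-line learning each counterexample corresponds to a wrong prediction. It is therefore natural to ask for a polynomial-time learner that uses as few equivalence queries as possible.

Angluin, Kriķis, Sloan and Turán (1997) introduced *malicious membership queries*, whose answers may be persistently wrong on a bounded set chosen by an adversary. Their algorithms recover by using counterexamples to expose the lies. Unreliable answers to the cheap queries are thus paid for with expensive ones. We study whether this payment is necessary.

### 1.1. Monotone DNF Formulas

Theorem 5 of Angluin et al. learns an $m$-term monotone DNF formula over $n$ variables, despite $\ell$ lies, in polynomial time and with $O(m+n\ell)$ equivalence queries. Our main result, Theorem 1, keeps the same model, determinism, polynomial time and monotone DNF hypotheses, and lowers this number to
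$$O\big((m\log(mn(\ell+1)))^{1+\varepsilon}\big).$$
Since we may assume $m,\ell\le2^n$, this is $O((mn)^{1+\varepsilon})$ however many lies are told. Theorem 2 gives a nearly matching lower bound. The cost is that the running time and the number of membership queries are polynomials of higher degree than before, with the degree depending on $\varepsilon$.

The algorithm does not try to find the lies. It descends in the boolean lattice from intersections of a few positive counterexamples. A long descent exposes so many disjoint subcubes that most are free of lies, and a vote among them locates a term approximately. If all descents are short, then many counterexamples lie in one small subcube. In either case, multiplicative weights find an intersection that covers many later counterexamples.

### 1.2. Finite Exceptions and the General Transformation

Theorem 7 of Angluin et al. applies to every polynomial-time learnable class that is polynomially closed under finite exceptions. It shows that such a class stays learnable with malicious membership queries, using a number of equivalence queries polynomial in the total length of the lies. Its corollaries concern deterministic finite acceptors (DFA's), decision trees, and monotone DNF formulas with finite exceptions.

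For the last of these classes, Theorem 3 makes the dependence on $\ell$ polylogarithmic, in polynomial time. For the general transformation, Theorem 4 removes the dependence altogether, but guarantees only polynomial space. Theorem 5 shows, under a cryptographic assumption, that this loss cannot be avoided for DFA's.

### 1.3. Related Work

The closest later work is that of Bisht, Bshouty and Khoury (2008). They showed that a class closed under projection, if learnable in polynomial time with equivalence and membership queries, remains so with malicious membership queries. Bennet and Bshouty (2005) improved such reductions and made them attribute-efficient. To our knowledge, the bounds on equivalence queries in these and all earlier polynomial-time algorithms for our problem grow polynomially with $\ell$. Bshouty, Goldman, Hancock and Matar (1993) studied how to minimize equivalence queries when the teacher is truthful.

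We borrow several ideas.

- Angluin et al. observed that spurious local minima occur only at or next to lies. Confining lies to a few of many disjoint subcubes is the idea behind the work of Bisht et al.
- Our weight updates are those of Winnow (Littlestone, 1988). Alman, Nadimpalli, Patel and Servedio (2025) also run Winnow on features that grow through membership queries.
- We index candidates by small sets of rounds, as Ben-David, Pál and Shalev-Shwartz (2009) index experts. Weight passes between candidates much as in Herbster and Warmuth (1998).
- Lemma 6 estimates the entropy of a union of independent random sets, a quantity used for a different purpose by Gilmer (2022).
- Theorem 4 adapts the method of halving with certificates (Hegedüs, 1995; Hellerstein, Pillaipakkamnatt, Raghavan & Wilkins, 1996). Theorem 5 follows Daniely and Vardi (2021) in having an automaton evaluate a local pseudorandom generator.

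## 2. Preliminaries

### 2.1. Concepts and Queries

We use the model of Angluin et al. A concept is a $\{0,1\}$-valued function on a known domain of strings, and its size is the length of its shortest representation. An equivalence query $\mathrm{EQ}(h)$ returns "yes" if $h$ equals the target, and otherwise a point where they differ, chosen by an adversary. Hypotheses must come from the class being learned, unless we speak of *extended* equivalence queries.

A malicious membership query $\mathrm{MMQ}(x)$ returns a bit, always the same one for the same $x$. A point whose answer is wrong is a *lie*. The *table-size* of a set $S$ of strings is $\|S\|=\sum_{x\in S}(|x|+1)$. The learner is given a bound $L$ on the table-size of the set of lies or, on the domain $\{0,1\}^n$, a bound $\ell$ on their number. Polynomial time means polynomial in this bound, the size $s$ of the target, and the length $n$ of the longest counterexample.

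The adversary may choose the lies on-line. All learners in this paper are deterministic, so in analyzing a run we may regard the lies as fixed in advance.

For a concept $f$ and a finite subset $S$ of its domain, $\mathit{xcpt}(f,S)$ is $f$ with its values on $S$ reversed. A class is *polynomially closed under finite exceptions* if, for some polynomial $p$, it always contains $\mathit{xcpt}(f,S)$ with size at most $p(|f|,\|S\|)$.

Logarithms and entropies are to base 2.

### 2.2. Monotone DNF Formulas

We identify a point of $\{0,1\}^n$, where $n\ge2$, with the set of its 1-coordinates. The *terms* of a monotone function are its minimal positive points, so a point is positive exactly when it contains a term. A *child* of a point is obtained by deleting one element, and a *parent* by adding one. We say that $x$ is *within $d$ above* $y$ if $y\subseteq x$ and $|x\setminus y|\le d$.

## 3. Malicious Membership Queries

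In this section the target is a monotone DNF formula. For now we assume that a bound $m\ge1$ on its number of terms is known. Put
$$k=\lceil\log((m+1)(\ell+1)n)\rceil .$$
Then $k\ge2$, $2^k>(m+1)\ell$ and $2^k\ge m+n\ell$.

The algorithm has an integer parameter $r\ge1$, which we choose at the end of the analysis. Let $K=2^{\lceil k/r\rceil}$, and let $P\ge2$ be the least power of two such that
$$P\ge 28\,m\,r\,K^{11}\log P. \tag{1}$$
Choices left open in the code are made in lexicographic order.

### 3.1. Anchoring a Counterexample

We begin with two subroutines, given in Figure 1. They try to replace a point $u$ by a point below it that is certain to be close to a term. VOTE takes a set $Z\subseteq u$ of size $k$, and ANCHOR takes a point $c\subseteq u$.

```
VOTE(u, Z)
{
    For (each A ⊆ Z)
    {
        y = u \ Z
        If (MMQ(y ∪ A) == 1)
        {
            For (each i ∈ u \ Z)
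                If (MMQ((y \ {i}) ∪ A) == 1)   y = y \ {i}
            Give y one vote
        }
    }
    If (some y has more than ℓ votes)   Return y ∪ Z
    Return "fail"
}

ANCHOR(u, c)
{
    While (|u \ c| < k)
        If (some child c' of c has MMQ(c') == 1)   c = c'
        Else Return "fail"
    Return VOTE(u, the k least elements of u \ c)
}
```

*Figure 1.* Subroutines VOTE and ANCHOR.

**LEMMA 1** *A point returned by* VOTE$(u,Z)$ *is contained in $u$ and is within $k$ above a term. If $u\setminus Z$ is positive, then* VOTE$(u,Z)$ *does not fail.*

**Proof:** Every point queried in iteration $A$ meets $Z$ in exactly $A$. Hence at most $\ell$ iterations encounter a lie. Call the others *clean*.

Suppose a clean iteration $A$ votes for $y$. Then $y\cup A$ is positive and contains a term $t$. Each $i\in y$ was kept because some superset of $(y\setminus\{i\})\cup A$ is negative, so $i\in t$. Therefore $y=t\setminus Z$.

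A set $y$ with more than $\ell$ votes has a clean vote. So $y\cup Z=t\cup Z$ for some term $t$, which proves the first statement. If $u\setminus Z$ is positive, every clean iteration votes. There are at least $2^k-\ell>m\ell$ clean votes, divided among at most $m$ sets, and so one set receives more than $\ell$. ■

Call a point an *obstacle* if it is a term or a parent of a lie. There are at most $m+n\ell\le2^k$ obstacles.

**LEMMA 2** *If $c\subseteq u$ is positive and* ANCHOR$(u,c)$ *fails, then there is a positive obstacle $b\subseteq c$ with $|u\setminus b|<k$. In particular, $|u\setminus c|<k$.*

**Proof:** Let $b$ be the last positive point on the descent from $c$. If $|u\setminus b|\ge k$, the descent ends at $b$ and VOTE is called with $u\setminus Z\supseteq b$. That call succeeds by Lemma 1, contrary to assumption. Thus $|u\setminus b|<k$.

Suppose $b$ is not a term, so that it has a positive child. If the descent stops at $b$, that child was answered 0. If the descent continues, a negative child was answered 1. Either way, $b$ is a parent of a lie. ■

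### 3.2. From Weights to a Formula

The algorithm maintains a collection of *candidates*. A candidate $R$ has a point $c_R$ and a weight $w_R\ge0$. Define
$$\mathit{mass}(x)=\sum_{R:\ c_R\subseteq x}w_R .$$
Winnow would use the hypothesis "$\mathit{mass}(x)\ge1$", which need not have a short DNF formula. Subroutine BUILD, in Figure 2, computes a monotone DNF formula that serves in its place. It uses the cutoff $\eta=1/(2r4^k)$. Missing table entries count as 0.

```
BUILD()
{
    h = "the empty DNF formula"
    For (each candidate R)
    {
        φ_0 = the table with the single entry φ_0(c_R) = 1
        For (i = 1; i ≤ r; i++)
        {
            φ_i = the empty table
            For (each point y in φ_(i-1) and each candidate R')
                Add φ_(i-1)(y) · w_R' to φ_i(y ∪ c_R')
            Delete the entries of φ_i that are less than η
        }
        Add every point in φ_r to h as a term
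    }
    Return h
}
```

*Figure 2.* Subroutine BUILD.

**LEMMA 3** *The formula $h$ returned by* BUILD *has the following properties.*

1. *If $h(x)=1$, then $\mathit{mass}(x)\ge1/(2K^2)$.*
2. *If $\mathit{mass}(x)\ge1$ and $x$ is within $2k$ above some $c_R$, then $h(x)=1$.*

*Moreover, if the total weight is at most $W$, where $W\ge1$, then each table retains at most $W^r/\eta$ entries.*

**Proof:** Fix a point $x$ and an iteration $R$ of the outer loop. Let $\sigma_i=\sum_{y\subseteq x}\phi_i(y)$, taken after the deletions. Before the deletions this sum is exactly $\sigma_{i-1}\cdot\mathit{mass}(x)$, because $y\cup c_{R'}\subseteq x$ holds just when both $y\subseteq x$ and $c_{R'}\subseteq x$.

If $h(x)=1$, then in some iteration $\eta\le\sigma_r\le\mathit{mass}(x)^r$. Since $2r\le2^r$, we have $\eta^{1/r}\ge1/(2K^2)$. This gives Part 1.

For Part 2, take the iteration of the given $R$, so that $\sigma_0=1$. Every point in its tables contains $c_R$, and at most $4^k$ such points are contained in $x$. Hence $\sigma_i\ge\sigma_{i-1}-4^k\eta=\sigma_{i-1}-1/(2r)$. Thus $\sigma_r\ge1/2$, and some term of $h$ is contained in $x$.

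Finally, the entries of $\phi_i$ sum to at most $W^i$, and each retained entry is at least $\eta$. ■

### 3.3. The Algorithm

Algorithm FEWEQS appears in Figure 3. We call the processing of the $j$th positive counterexample $x_j$ *round $j$*. Counterexamples are distinguished by their indices, even if they are equal as points.

Each $x_j$ may acquire one *anchor*, in round $j$ or later. Round $j$ also fixes a point $z_j\subseteq x_j$, which never changes afterwards. After round $j$, the candidates are the nonempty sets $R\subseteq\{1,\dots,j\}$ with $|R|\le r+1$, and their points are
$$c_R=\bigcap_{i\in R}z_i .$$

```
FEWEQS()
{
    Pool = ∅;   j = 0;   there are no candidates
    While ((x = EQ(h = BUILD())) ≠ "yes")
        If (h(x) == 1)
            For (each candidate R with c_R ⊆ x)   w_R = 0
        Else
        {
            j = j + 1;   x_j = x;   Add x_j to Pool
            While (ANCHOR(x_i, x_i ∩ v_1 ∩ ... ∩ v_r) succeeds for some
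                   x_i without an anchor and some v_1, ..., v_r ∈ Pool)
                Make the result the anchor of x_i and add it to Pool
            z_j = the anchor of x_j if it has one, and x_j otherwise
            If (mass(z_j) < 1)
                For (each candidate R with c_R ⊆ z_j)   w_R = 2 w_R
            For (each candidate R ⊆ {1, ..., j-1} with |R| ≤ r)
                Create candidate R ∪ {j} with weight w_R / P
            Create candidate {j} with weight 1 / P
            If (j == P)   Return "fail"
        }
    Output h
}
```

*Figure 3.* The algorithm for learning monotone DNF with few equivalence queries. The points $v_1,\dots,v_r$ need not be distinct.

A weight is doubled only when it is less than 1. Every weight is therefore always less than 2.

### 3.4. Analysis of FEWEQS

**THEOREM 1** *For every fixed $0<\varepsilon\le1$, monotone DNF formulas with $m\ge1$ terms over $n$ variables are learnable from equivalence and malicious membership queries, with at most $\ell$ lies, in deterministic time polynomial in $m$, $n$ and $\ell$, using*
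$$O\big((m\log(mn(\ell+1)))^{1+\varepsilon}\big)$$
*equivalence queries. Every hypothesis is a monotone DNF formula, and $m$ need not be known.*

We prove four lemmas first. Lemma 4 bounds the negative counterexamples, and the other three bound the positive ones.

**LEMMA 4** *Whatever answers* FEWEQS *receives, its total weight never exceeds $4P$, and it gets at most $8PK^2$ counterexamples $x$ with $h(x)=1$.*

**Proof:** Let $W_j$ be the total weight after round $j$ plus all the weight erased up to then, with $W_0=0$. In round $j$, doubling adds less than 1, and the new candidates add at most $(W_{j-1}+2)/P$. So
$$W_j+1\le(W_{j-1}+2)(1+1/P).$$
By induction, $W_j+1\le(j+1)(1+1/P)^j$. For $j\le P$ this is at most $e(P+1)\le4P$. By Part 1 of Lemma 3, each counterexample with $h(x)=1$ erases weight at least $1/(2K^2)$. ■

The next lemma shows that the adversary cannot keep the points $z_j$ spread out.

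**LEMMA 5** *Suppose $P$ rounds are completed. Then there are a positive point $b$ and a set $J$ of at least $P/(2mK)$ indices such that $z_j$ is within $2k$ above $b$ for every $j\in J$.*

**Proof:** Call an index $j$ *near* if $z_j$ is within $2k$ above a term, and *far* otherwise. Say that a term is *pinned* once some anchor is within $k$ above it. By Lemma 1, an anchor of $x_j$ pins a term contained in $x_j$.

Let $j$ be far. Then $x_j$ has no anchor at the end of round $j$, so $z_j=x_j$. Furthermore, no term $t\subseteq x_j$ is pinned at that time. For suppose an anchor $v$ pins $t$. The point $x_j\cap v$ contains $t$, and ANCHOR$(x_j,x_j\cap v)$ fails because the inner While loop has ended. Lemma 2 gives $|x_j\setminus v|<k$. Hence $|x_j\setminus t|<2k$, and $j$ would be near.

Assign each near index $j$ to a term that witnesses its nearness. Assign each far index $j$ to the term contained in $x_j$ that is pinned in the earliest round. Terms never pinned count as last, and ties are broken arbitrarily. Keeping near and far indices apart, we obtain at most $2m$ groups, so some group $G$ has at least $P/(2m)$ members. Let $t$ be its term. If $G$ is a near group, take $b=t$ and $J=G$.

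Suppose instead that $G$ is a far group, and consider the end of the round of its largest index. We have shown that $t$ is not yet pinned. By the rule of assignment, no term contained in any $x_j$ with $j\in G$ is pinned, so none of these points has an anchor. Consequently all the calls
$$\text{ANCHOR}(x_i,\ x_i\cap x_{j_1}\cap\dots\cap x_{j_r}),\qquad i,j_1,\dots,j_r\in G,$$
fail. Their second arguments contain $t$, so Lemma 2 applies to each. In particular,
$$|x_i\setminus x_j|<k\qquad\text{for all } i,j\in G. \tag{2}$$

Fix $u=x_i$ for some $i\in G$. For each positive obstacle $b\subseteq u$ with $|u\setminus b|<k$, let $G_b=\{j\in G: b\subseteq x_j\}$. By Lemma 2, every $r$-tuple from $G$ lies entirely in some $G_b$. Therefore
$$|G|^r\le\sum_b|G_b|^r\le2^k\max_b|G_b|^r,$$
and some $b$ has $|G_b|\ge|G|/K$. For $j\in G_b$, inequality (2) gives $|x_j\setminus b|\le|x_j\setminus u|+|u\setminus b|<2k$. Take $J=G_b$. ■

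A candidate gains weight only from points that arrive after its creation. We therefore need a covering lemma that respects the order of arrival.

**LEMMA 6** *Let $Z_1,\dots,Z_N$ be subsets of a set of at most $d$ elements, and let $r$ divide $N$. There is a set $I$ of $r$ indices such that at least $(N/e)\,2^{-5d/r}$ indices $i$ satisfy*
$$Z_i\subseteq\bigcup_{j\in I,\ j\le i}Z_j. \tag{3}$$

**Proof:** Divide the indices into $r$ consecutive blocks of length $N/r$. For $a=1,\dots,r$, choose $T_a$ uniformly and independently from block $a$. Put $Y_a=Z_{T_a}$, $U_0=\emptyset$ and $U_a=U_{a-1}\cup Y_a$. Let
$$\Delta_a=H(U_a)-H(U_a\mid T_a)=H(T_a)-H(T_a\mid U_a)$$
be the mutual information of $T_a$ and $U_a$. We first show that
$$\sum_{a=1}^r\Delta_a\le5d. \tag{4}$$

For an element $v$, let $p_{a,v}=\Pr[v\in Y_a]$ and $\alpha_{a,v}=\Pr[v\notin U_a]$. Then $\alpha_{a,v}=\alpha_{a-1,v}(1-p_{a,v})$. The set $U_{a-1}$ is independent of $T_a$, and it is determined by $T_a$, $U_a$ and $U_{a-1}\cap Y_a$. Writing $H_2$ for the binary entropy function, subadditivity gives
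$$H(U_{a-1})\le H(U_a\mid T_a)+H(U_{a-1}\cap Y_a\mid T_a)\le H(U_a\mid T_a)+\sum_v p_{a,v}H_2(\alpha_{a-1,v}).$$
The standard inequalities $H_2(\alpha)\le2\sqrt\alpha$ and $p\le2(1-\sqrt{1-p})$ now yield
$$\Delta_a\le H(U_a)-H(U_{a-1})+4\sum_v\big(\sqrt{\alpha_{a-1,v}}-\sqrt{\alpha_{a,v}}\big).$$
The sum over $a$ telescopes to at most $H(U_r)+4d\le5d$, which proves (4).

Let $\rho_a\ge1$ be the number of indices $i\ge T_a$ in block $a$ with $Z_i\subseteq U_a$. Among all indices in that block with $Z_i\subseteq U_a$, the index $T_a$ is the $\rho_a$th from the end. Thus $U_a$ and $\rho_a$ determine $T_a$.

A random positive integer with mean $\mu$ has entropy at most $\log(e\mu)$, since the geometric distribution maximizes entropy for a given mean. Hence
$$\log(N/r)-\Delta_a=H(T_a\mid U_a)\le H(\rho_a)\le\log(e\,\mathbb E\rho_a).$$
By convexity and (4),
$$\mathbb E\sum_a\rho_a\ \ge\ \frac N{er}\sum_a2^{-\Delta_a}\ \ge\ \frac Ne\,2^{-5d/r}.$$
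Some outcome attains this bound. With $I=\{T_1,\dots,T_r\}$, every index counted by one of the $\rho_a$ satisfies (3). ■

**LEMMA 7** *If the target has at most $m$ terms, there are at most $\ell$ lies, and all counterexamples are correct, then* FEWEQS *does not fail.*

**Proof:** Suppose it completes $P$ rounds, and take $b$ and $J$ from Lemma 5. Let $N=12rK^{10}\log P$, a multiple of $r$. By (1), $|J|\ge14rK^{10}\log P\ge N+1$. Choose $j_0<j_1<\dots<j_N$ in $J$, and put
$$Z_i=z_{j_0}\setminus z_{j_i}\qquad(1\le i\le N).$$
These sets lie in $z_{j_0}\setminus b$, which has at most $2k$ elements. Lemma 6 gives a set $I$ for which at least $N/(3K^{10})=4r\log P$ indices satisfy (3). At least $3r\log P$ of them are outside $I$. Call these indices *good*.

We follow one chain of candidates through the run. Begin with $R=\{j_0\}$ when it is created. For each $i\in I$, pass from $R$ to $R\cup\{j_i\}$ at the end of round $j_i$. At all times $b\subseteq c_R$. So $c_R$ is positive, and no negative counterexample erases its weight.

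Let $i$ be good, and consider round $j_i$. By (3),
$$b\subseteq c_R=z_{j_0}\setminus\bigcup_{i'\in I,\ i'<i}Z_{i'}\ \subseteq\ z_{j_0}\setminus Z_i\ \subseteq\ z_{j_i}.$$
Thus $z_{j_i}$ is within $2k$ above $c_R$. The current hypothesis is monotone and rejects $x_{j_i}$, so it rejects $z_{j_i}$. Part 2 of Lemma 3 implies $\mathit{mass}(z_{j_i})<1$, and $w_R$ is doubled.

The weight along the chain starts at $1/P$, is divided by $P$ a further $r$ times, and is doubled at least $3r\log P$ times. It ends at $P^{2r-1}\ge2$ or more. This is impossible, since every weight is less than 2. ■

**Proof of Theorem 1:** By Lemma 4, any run asks at most $P+8PK^2+1$ equivalence queries. If $m$ is a valid bound, Lemma 7 shows that the run ends with "yes". Choose
$$r=\left\lceil\frac{13k}{\varepsilon\log(mk)}\right\rceil .$$
Then $K\le2(mk)^{\varepsilon/13}$. Since $1\le\log(mk)\le2k$, we also have $r\le15k/(\varepsilon\log(mk))$. It follows that $r\log(2mr)=O(k)$, where constants from here on depend on $\varepsilon$.

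The minimality of $P$ gives $P<56\,mrK^{11}\log P$. Hence $\log P=O(\log(2mr)+k/r)$, and
$$r\log P=O(k). \tag{5}$$
The number of equivalence queries is therefore
$$O(PK^2)=O(mK^{13}\,r\log P)=O\big((mk)^{1+\varepsilon}\big).$$

We now bound the running time. There are at most $(P+1)^{r+1}$ candidates, and *Pool* has at most $2P$ members. The condition of the inner While loop is tested at most $2P$ times in all. Each test makes at most $P(2P)^r$ calls to ANCHOR, and each call asks at most $kn+2^k(n+1)$ membership queries.

By Lemmas 3 and 4, each table of BUILD retains at most $(4P)^r/\eta$ entries. Nonzero weights are powers of two between $P^{-(r+1)}$ and 1, so all arithmetic is exact on rationals of $O(k+r^2\log P)$ bits. Since $n\le2^k$, the total time is $(2^kP^r)^{O(1)}$. By (5) this is $2^{O(k)}$, which is polynomial in $m$, $n$ and $\ell$.

These bounds on time and queries hold even if the bound $m$ is wrong. When $m$ is unknown, run the algorithm with the guesses $1,2,4,\dots$ until a run succeeds. The last guess is less than twice the true number of terms, and the bounds sum geometrically. ■

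The same bound holds when the membership oracle answers "I don't know" on $\ell$ points and exact identification is required, since such answers can be replaced by 0.

### 3.5. A Lower Bound

A shattering argument shows that little room for improvement remains.

**THEOREM 2** *Let $\ell\le2^n$ and $d=\lfloor\log\ell\rfloor-2\lceil\log m\rceil\ge1$. Every learner for $m$-term monotone DNF formulas that tolerates $\ell$ lies can be forced to ask $md$ equivalence queries. This holds even with extended equivalence queries and unlimited time.*

**Proof:** Partition the variables into a set of $\lceil\log m\rceil$ pairs, a set $D$ of size $d$, and the remainder $F$. Choose distinct sets $B_1,\dots,B_m$, each consisting of one variable from every pair. Consider the targets with terms $F\cup B_i\cup A_i$, where $A_1,\dots,A_m\subseteq D$ are arbitrary.

Every positive point contains $F$, so there are at most $2^{\lfloor\log\ell\rfloor}\le\ell$ positive points. The adversary may therefore answer every membership query with 0.

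For $v\in D$, the point $F\cup B_i\cup(D\setminus\{v\})$ is positive exactly when $v\notin A_i$. These $md$ points can thus be labeled in every possible way. The adversary returns them one at a time as counterexamples, labeling each against the current hypothesis. At least two targets remain consistent until all have been returned. ■

If $\max(n,64m^3)\le\ell\le2^n$, then $d\ge(\log\ell)/3$, and the lower bound is $\Omega(m\log(mn(\ell+1)))$.

## 4. Finite Exceptions

In this section the target is $\mathit{xcpt}(f,S)$, where $f$ is a monotone DNF formula with at most $m$ terms and $|S|\le\lambda$. Hypotheses are monotone DNF formulas with exception tables. The new difficulty is that a counterexample may belong to $S$ and so misrepresent $f$.

**THEOREM 3** *Fix $0<\varepsilon\le1$. Given $m$, $\lambda$ and $\ell$, monotone DNF formulas with finite exceptions are learnable in polynomial time from malicious membership queries and*
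$$O\big((\lambda+1)\,(m\log(mn(\ell+\lambda+1)))^{1+\varepsilon}\big)$$
*equivalence queries.*

**Proof:** The membership oracle disagrees with $f$ on at most $\ell+\lambda$ points. Run FEWEQS with this bound on the lies, and restart it whenever it fails. Keep a table of the labeled counterexamples from all earlier runs. When the current run proposes $h$, ask an equivalence query on $h$ corrected to agree with this table.

If the answer is "yes", output the corrected hypothesis. Otherwise the counterexample is outside the table, and we pass it to the current run. It is a correct counterexample to $h$ for $f$ unless it belongs to $S$.

By Lemma 7, a run that fails has received a member of $S$ not previously in the table. So there are at most $\lambda+1$ runs. The bounds on the time and queries of one run hold for arbitrary answers, and the theorem follows. ■

This is an improvement even for $\ell=0$, where Theorem 6 of Angluin et al. gives $O(m^2n^2\lambda^3)$ equivalence queries.

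## 5. Exceptions and Lies

We now turn to arbitrary classes that are polynomially closed under finite exceptions.

### 5.1. A General Transformation

**THEOREM 4** *Let $\mathcal C$ be polynomially closed under finite exceptions and learnable in polynomial time from equivalence and standard membership queries. Then $\mathcal C$ is learnable with $O(s+\log(n+1))$ equivalence queries from $\mathcal C$ and $\mathrm{poly}(s,n,L)$ malicious membership queries. The learner uses polynomial space if the representations with the target's domain can be recognized and evaluated in polynomial time.*

**Proof:** Let LEARN be the given algorithm, with time bound $q(s,n)$, and let $p$ be the closure polynomial. Take both to be nondecreasing.

The new learner keeps a size guess $s'$ and a length bound $N$, both initially 1. Let $V$ be the set of representations of length at most $s'$, with the target's domain, that

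- agree with all counterexamples received, and
- disagree with the membership answers received on a set of table-size at most $L$.

Whenever $V$ is empty, double $s'$. Once $s'\ge s$, the target stays in $V$.

The learner works in stages. At the start of a stage, let $g$ be the pointwise majority of $V$, with ties broken toward 0. Simulate LEARN from the beginning for at most $q(p(s',5L),N)$ steps, as follows.

1. Answer its membership queries according to $g$.
2. Suppose it queries or outputs a hypothesis $h$ that differs from $g$ on a string of length at most $N$. Select such a string, and in the case of a query return it as the counterexample.
3. Suppose it queries or outputs an $h$ for which there is no such string. Ask the real query $\mathrm{EQ}(h)$ and end the stage. On "yes", output $h$. On a counterexample $x$ with $|x|>N$, set $N=2|x|$.
4. If the simulation halts or exhausts its steps without reaching step 3, let $Z$ be the set of strings used in steps 1 and 2. Ask $\mathrm{MMQ}(x)$ for every $x\in Z$ and end the stage.

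By closure under exceptions, the simulated answers are always consistent with some concept of $\mathcal C$. So LEARN produces only legal queries.

In step 3, a counterexample of length at most $N$ is also a counterexample to $g$, and it removes at least half of $V$. A longer one more than doubles $N$.

We claim that step 4 removes at least a quarter of $V$. Suppose instead that the set $V'$ of survivors has more than $3|V|/4$ members. Let $D\subseteq Z$ consist of the strings whose membership answers differ from $g$. On each string of $D$, at least $|V|/2$ members of $V$ disagree with the answer, and hence more than $|V|/4$ members of $V'$ do. Counting each disagreement at $x$ with weight $|x|+1$, we get
$$\|D\|\cdot|V|/4\le L\,|V'|\le L\,|V|,$$
so $\|D\|\le4L$.

Choose $f'\in V'$ and let $S=\{x\in Z:f'(x)\ne g(x)\}$. Then $\|S\|\le5L$. The concept $\mathit{xcpt}(f',S)$ has size at most $p(s',5L)$ and agrees with $g$ on $Z$. All simulated answers are correct for this concept, so LEARN must output it within the allotted steps. But step 4 is reached only if LEARN gave no output in that time, or gave one that differs from $g$ on $Z$. This contradiction proves the claim.

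For each guess, $|V|\le2^{O(s')}$, so $O(s')$ stages shrink $V$ by a constant factor. The guesses sum to $O(s)$, and $O(\log(n+1))$ further stages increase $N$. Each stage asks at most one real equivalence query and polynomially many membership queries. Finally, $g$ can be evaluated by enumerating representations, and step 2 can be done by enumerating strings, both in polynomial space. ■

### 5.2. Why Polynomial Time Is Lost

DFA's satisfy the hypotheses of Theorem 4 (Angluin, 1987; Board & Pitt, 1992). We show that they are unlikely to admit an analogue of Theorem 1. We use Assumption 2.1 of Daniely and Vardi (2021), which concerns the generator of Goldreich (2000).

**Assumption.** For every constant $C>1$ there are a constant $d$ and a predicate $Q:\{0,1\}^d\to\{0,1\}$ with the following property. Draw $M=N^C$ ordered tuples $(i_1,\dots,i_d)$, each of distinct elements of $\{1,\dots,N\}$, uniformly and independently. Given the tuples, no probabilistic polynomial-time algorithm distinguishes, with advantage greater than $1/3$, between $M$ uniform bits and the $M$ bits $Q(\sigma_{i_1},\dots,\sigma_{i_d})$ for a uniform $\sigma\in\{0,1\}^N$.

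**THEOREM 5** *Under this assumption, there is no constant $c$ such that DFA's are learnable in polynomial time from malicious membership queries and at most $(s+n+\log(L+2))^c$ equivalence queries. This holds even for extended equivalence queries on hypotheses that can be evaluated in polynomial time.*

**Proof:** Suppose such a learner exists, with $c$ a positive integer. Take $d$ and $Q$ for $C=c+2$. Encode a tuple as a string of $n=d\lceil\log N\rceil$ bits. For a seed $\sigma$, let $f_\sigma$ accept the encodings of those tuples in $\{1,\dots,N\}^d$ with $Q(\sigma_{i_1},\dots,\sigma_{i_d})=1$, and no other strings.

A DFA for $f_\sigma$ need only remember the seed bits of the indices already read and a prefix of the current index. It has $O(2^dN)$ states, so $s=O(N\log N)$. With $L=N^d(n+1)$, it is legal to answer every membership query with 0. The learner then runs in time polynomial in $N$. For large $N$ it produces at most $N^{c+1}$ hypotheses, including its output.

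Given $M$ tuples with labels, run the learner within these limits and answer all membership queries with 0. Accept as soon as a hypothesis fits all $M$ labels. Answer any other equivalence query with the first misclassified tuple. Reject if the run ends or exceeds its limits without acceptance.

If the labels come from a seed, all answers are legal for $f_\sigma$, and the test accepts. Now fix the tuples and let the labels be uniform. An accepted label vector is determined by the accepting hypothesis, and hence by the list of positions returned as counterexamples. The probability of acceptance is therefore at most
$$(M+1)^{N^{c+1}}\,2^{-M},$$
which tends to 0. This contradicts the assumption. ■

## 6. Summary

Table 1 compares the bounds on equivalence queries.

*Table 1.* Here $m$ is the number of terms, $n$ the example length, $s$ the target size, $\lambda$ the number of exceptions, $\ell$ the number of lies, and $L$ their table-size.

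| Class | Angluin et al. (1997) | This paper | Computation here |
|---|---|---|---|
| Monotone DNF (Theorem 1) | $O(m+n\ell)$ | $O((m\log(mn(\ell+1)))^{1+\varepsilon})$ | polynomial time |
| Monotone DNF with exceptions (Theorem 3) | $\mathrm{poly}(m,n,\lambda,\ell)$ | $O((\lambda+1)(m\log(mn(\ell+\lambda+1)))^{1+\varepsilon})$ | polynomial time |
| Learnable classes polynomially closed under exceptions (Theorem 4) | $\mathrm{poly}(s,n,L)$ | $O(s+\log(n+1))$ | polynomial space |

The first new bound is optimal up to the $\varepsilon$ when $\max(n,64m^3)\le\ell\le2^n$ (Theorem 2). The last cannot be attained in polynomial time under the assumption of Section 5.2 (Theorem 5).

## 7. Discussion and Open Problems

Of the three classes to which Angluin et al. applied their transformation, only decision trees remain unsettled. Can they be learned in polynomial time with a number of extended equivalence queries that is polylogarithmic in $\ell$? Our voting procedure relies on monotonicity, and we do not know a substitute for it. The same question can be asked for Horn formulas.

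For monotone DNF formulas, we do not know whether the $\varepsilon$ in Theorem 1 can be removed in polynomial time. It would also be interesting to know whether so few equivalence queries are compatible with a number of membership queries that is nearly linear in $\ell$.
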